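\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Nall}{\mathcal{N}}
\newcommand{\Ninc}{\mathcal{N}_{\mathrm{inc}}}
\newcommand{\Reg}{\mathcal{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Converse Theorems]{Converse Theorems for Relative Lipschitz Continuity and Relative Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
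Relative Lipschitz continuity and its analogue for variational inequalities, relative boundedness, are sufficient conditions for Mirror Descent to produce an accuracy certificate at a dimension-independent rate. We prove that they are also necessary, in the inexact form used by Stonyakin, Alkousa, Titov, Savchuk and Gasnikov. We consider all operators that are bounded in a norm depending on the point, subject to a weak triangle inequality. Suppose that some method which fixes its averaging weights as it goes certifies accuracy $\eps$ in $N$ oracle calls. Then the class is relatively bounded for a prox-function with which adaptive Mirror Descent certifies accuracy $O(\eps)$ in $7N$ calls. For arbitrary deterministic methods the same holds with a number of calls exponential in $N$. Hence dimension-independent certificate complexity is equivalent to relative boundedness. An example shows that the loss in the second result cannot be made polynomial. We also give an exact martingale formula for the best complexity constant over all prox-functions, and we find the minimax regret of each class up to a constant factor.
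\end{abstract}

\maketitle

\section{Introduction}

The classical complexity bounds for first-order methods require the gradient to be bounded, or Lipschitz continuous, in one fixed norm. Relative smoothness \cite{BBT,LFN} and relative Lipschitz continuity \cite{Lu} replace this norm by the Bregman divergence $V$ of a prox-function chosen for the problem. This allows gradients whose size depends on the point, as in support vector machines, the intersection of ellipsoids and resource sharing.

Stonyakin, Alkousa, Titov, Savchuk and Gasnikov \cite{Source} designed adaptive methods for relatively Lipschitz continuous functions and for variational inequalities with relatively bounded operators. Their analysis of these methods rests on the inequality
\begin{equation}\label{eq:intro}
\langle g(x),x-y\rangle\le LV(y,x)+\delta\qquad\forall x,y\in Q,
\end{equation}
which is also the second condition in their definition of $(\alpha,L,\delta)$-relative smoothness. If $V(\cdot,x_0)\le R^2$ on $Q$, then after $O(LR^2/\delta)$ iterations their method stops with an accuracy certificate of size $2\delta$ in the sense of \cite{NOR}. Related results are known for online learning \cite{Zhou}, for other step-size rules \cite{AdaMirr,Polyak}, and for operators bounded in a Finsler metric \cite{ABM}.

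All of these results assume that a suitable prox-function is given, and the known prox-functions were found one at a time. This leaves open how far the approach reaches. If a class of problems can be solved efficiently at all, does a prox-function satisfying \eqref{eq:intro} exist? If so, is the best bound of the form $LR^2/\delta$ optimal for that class? The optimality asserted in \cite{Source} concerns the exponent in $O(\eps^{-2})$ and does not address either question.

Answers are known for online methods when the gradients are bounded in a norm that does not depend on the point. Srebro, Sridharan and Tewari \cite{SST}, building on Pisier's renorming theorem \cite{Pisier}, showed that Mirror Descent with a suitable prox-function has optimal regret up to a logarithmic factor. Gatmiry, Schneider and Jegelka \cite{GSJ} removed this factor for rates of order $\sqrt N$. These arguments use the minimax theorem to let the adversary choose a distribution of gradients before seeing the query. This step is unavailable when the set of admissible gradients depends on the query, which is the case that the relative conditions were introduced for.

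We treat that case by building the prox-function out of the method itself. Every run of a method produces an affine function of the unknown solution. We take the upper envelope of these functions over all runs. A run whose function touches the envelope at a point $z$ cannot be extended so as to rise above it. This forces the next query to be close to $z$, and it forces \eqref{eq:intro} to hold at $z$.

Sect.~\ref{sec:basic} fixes the model and states two lemmas. Sects.~\ref{sec:inc} and \ref{sec:all} contain the converse theorems. Sect.~\ref{sec:best} describes the best prox-function, and Sect.~\ref{sec:gap} gives a separating example. The longer proofs are in the appendices. The main results are the following.

\begin{itemize}
\item For every regular class of pointwise bounded operators, the method of \cite{Source} with the best prox-function is optimal, up to constant factors in the accuracy and in the number of calls, among all methods that fix their averaging weights as they go (Theorem~\ref{thm:inc}).

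\item Any deterministic method with dimension-independent certificate complexity yields a prox-function satisfying \eqref{eq:intro} with dimension-independent $LR^2$ (Theorem~\ref{thm:all}). The bound is exponential, and no polynomial bound is possible (Theorem~\ref{thm:gap}).

\item The infimum of $LR^2$ is given by an exact martingale formula, and it determines the minimax regret of randomized methods (Theorems~\ref{thm:formula} and \ref{thm:regret}). We also show when the rate $O(\eps^{-2})$ implies the original square-root form of relative boundedness, and that every self-concordant prox-function is optimal for its own local norm (Theorems~\ref{thm:sqrt} and \ref{thm:sc}).
\end{itemize}

In our model the oracle may return any vector that respects the pointwise bound. This is the setting in which the certificate bound of \cite{Source} holds. We do not prove lower bounds for methods that also exploit the convexity of one fixed objective or the monotonicity of one fixed operator.

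\section{Basic definitions and notations}\label{sec:basic}

Let $E$ be a finite-dimensional real vector space with an auxiliary Euclidean norm $|\cdot|$, and let $Q\subset E$ be compact and convex. Passing to the affine hull, we assume that $Q$ has nonempty interior.

\begin{definition}
A \emph{field} on $Q$ is a family of seminorms $\|\cdot\|_x$, $x\in Q$, such that $(x,v)\mapsto\|v\|_x$ is continuous. We write
\[
G(x)=\{g\in E^*:\ \langle g,v\rangle\le\|v\|_x\ \ \forall v\in E\},
\]
\[
\sigma(x,y)=\|y-x\|_x=\max_{g\in G(x)}\langle g,x-y\rangle,\qquad D=\max_{x,y\in Q}\sigma(x,y),
\]
and we assume that $D>0$.
\end{definition}

A field describes the class of all operators with $g(x)\in G(x)$ on $Q$. It includes the subgradients of all convex functions that obey the same bound.

\begin{definition}
Let $K\ge1$ and $0<r\le\infty$. A field is \emph{$(K,r)$-regular} if for all $w,z,y\in Q$ with $\sigma(w,z)\le r$,
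\begin{equation}\label{eq:reg}
\sigma(z,y)\le K\bigl(\sigma(w,z)+\sigma(w,y)\bigr).
\end{equation}
\end{definition}

\begin{example}\label{ex:fields}
Condition \eqref{eq:reg} holds whenever $\sigma(w,z)\le r$ implies $\|\cdot\|_z\le K\|\cdot\|_w$. This gives the first four examples.
\begin{enumerate}
\item A constant seminorm is $(1,\infty)$-regular.
\item Every field of norms is $(2,r)$-regular for some $r>0$, by compactness.
\item The field $\|v\|_x=(M_0+M_1\|x\|)\|v\|$ is $(2,M_0^2/M_1)$-regular. The objectives of the ellipsoid and support vector machine problems in \cite{Lu,Source} obey bounds of this form.
\item The Hessian norm of a standard self-concordant function is $(2,1/2)$-regular \cite[Sect.~5.1]{Nesterov}.
\item On the product of the cube $[-1,1]^n$ and the probability simplex, put $\|(\xi,\eta)\|_{(x,p)}=\sum_ip_i|\xi_i|+\|\eta\|_1$. Changing $p$ to $p'$ changes the length of a difference of feasible points by at most $2\|p-p'\|_1$, so this field is $(3,\infty)$-regular. Geometry of this kind underlies Sherman's regularizer \cite{Sherman}.
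\end{enumerate}
\end{example}

A \emph{prox-function} is a convex, continuously differentiable function $d:Q\to\mathbb R$. Its Bregman divergence is $V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle$. All operators of the class satisfy \eqref{eq:intro} if and only if
\begin{equation}\label{eq:RB}
\sigma(x,y)\le LV(y,x)+\delta\qquad\forall x,y\in Q.
\end{equation}
In that case every convex function $f$ of the class is $(1,L,2\delta)$-relatively smooth in the sense of \cite{Source}, because
\[
f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\sigma(y,x)+\sigma(x,y).
\]
The original form of relative boundedness and of relative Lipschitz continuity is
\begin{equation}\label{eq:sqrt}
\sigma(x,y)\le M\sqrt{2V(y,x)}\qquad\forall x,y\in Q.
\end{equation}

\begin{definition}
Let $d$ range over all prox-functions, $x_0$ over $Q$, and $R$ over the positive numbers with $\max_{u\in Q}V(u,x_0)\le R^2$. For $\delta>0$ we put
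\[
\Lambda(\delta)=\inf\{LR^2:\ L>0\text{ and \eqref{eq:RB} holds}\},\qquad
\Gamma=\inf\{MR:\ \text{\eqref{eq:sqrt} holds}\}.
\]
\end{definition}

Both numbers are finite, as the choice $d(x)=|x|^2$ shows, but they may grow with the dimension. If $x_0$ minimizes $d$ on $Q$, then $V(\cdot,x_0)\le\max_Qd-\min_Qd$.

We now describe the methods. At step $k=0,1,\dots$ a method chooses $x_k\in Q$, and the oracle returns an arbitrary $g_k\in G(x_k)$. The method knows $Q$ and the field, and it has unlimited memory and computing power. Put
\[
\ell_k(u)=\langle g_k,x_k-u\rangle,
\]
so that $|\ell_k|\le D$ on $Q$. Following \cite{NOR}, we say that weights $\lambda_k\ge0$ with $\sum_k\lambda_k=1$ form an \emph{$\eps$-certificate} if
\[
\max_{u\in Q}\sum_k\lambda_k\ell_k(u)\le\eps.
\]
Let $\widehat x=\sum_k\lambda_kx_k$. If the answers come from a monotone operator $g$, a certificate gives $\max_{u\in Q}\langle g(u),\widehat x-u\rangle\le\eps$. If they are subgradients of a convex function $f$, it gives $f(\widehat x)-\min_Qf\le\eps$. By the minimax theorem, an $\eps$-certificate exists if and only if
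\begin{equation}\label{eq:empty}
\min_k\ell_k(u)\le\eps\qquad\forall u\in Q.
\end{equation}

\begin{definition}
Let $\Nall(\eps)$ be the least $N$ such that some deterministic method always finds an $\eps$-certificate within $N$ calls. A method is \emph{incremental} if it fixes $\lambda_k\in[0,1-\sum_{j<k}\lambda_j]$ after receiving $g_k$ and before the next call, and stops when the weights sum to one. Let $\Ninc(\eps)\ge\Nall(\eps)$ be the corresponding number for incremental methods.
\end{definition}

Mirror Descent, dual averaging and Mirror Prox with prescribed weights are incremental, and so is any online algorithm followed by averaging. Cutting-plane methods, which choose the weights at the end, are not.

Two lemmas produce all our prox-functions. For a bounded convex function $d_0$ on $Q$, we call $z$ a \emph{smooth point} if $z\in\operatorname{int}Q$ and $d_0$ is differentiable at $z$. The divergence $V_0(y,z)$ of $d_0$ is defined at such points.

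\begin{lemma}\label{lem:smooth}
Let $d_0:Q\to[0,B]$ be convex.
\begin{enumerate}
\item If $\sigma(z,y)\le V_0(y,z)+\delta$ for all $y\in Q$ and all smooth points $z$, then $\Lambda(\delta')\le B$ for every $\delta'>\delta$.
\item If $\sigma(z,y)^2\le V_0(y,z)$ for all such $y$ and $z$, then $\Gamma^2\le B/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:env}
Let the field be $(K,r)$-regular, $0<\delta\le r$ and $\mu,\eta>0$. Let $\Theta$ be a family of affine functions whose envelope $d_0=\sup_{\theta\in\Theta}\theta$ satisfies $0\le d_0\le B$ on $Q$. Suppose that whenever $\theta\in\Theta$, $z\in Q$ and $\theta(z)\ge d_0(z)-\eta$, there is $w\in Q$ with the following property: for every $g\in G(w)$ there is $\lambda\ge\mu$ such that
\begin{equation}\label{eq:ext}
\theta(y)+\lambda\bigl(\langle g,w-y\rangle-\delta\bigr)\le d_0(y)\qquad\forall y\in Q.
\end{equation}
Then $\Lambda(\delta')\le KB/\mu$ for every $\delta'>2K\delta$.
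\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix A.
\end{proof}

\section{Converse Theorem for Incremental Methods}\label{sec:inc}

Algorithm~\ref{alg} is the adaptive method of \cite[Algorithm~1]{Source}, with the weights normalized so that it is incremental.

\begin{algorithm}[!ht]
\caption{Adaptive Mirror Descent of \cite{Source}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a prox-function $d$, $x_0\in Q$, and $\delta,L_0,R>0$ with $V(\cdot,x_0)\le R^2$ on $Q$. Set $k=0$.
\STATE Obtain $g_k\in G(x_k)$ and set $L_{k+1}=L_k/2$.
\STATE Choose $x_{k+1}\in\arg\min_{x\in Q}\{\langle g_k,x\rangle+L_{k+1}V(x,x_k)\}$.
\STATE If $\ell_k(x_{k+1})>L_{k+1}V(x_{k+1},x_k)+\delta$, double $L_{k+1}$ and return to step 2.
\STATE Set $\lambda_k=\min\bigl\{\delta/(R^2L_{k+1}),\ 1-\sum_{j<k}\lambda_j\bigr\}$.
\STATE If $\sum_{j\le k}\lambda_j<1$, increase $k$ by one and return to step 1.
\ENSURE the weights $\lambda_k$ and $\widehat x=\sum_k\lambda_kx_k$.
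\end{algorithmic}
\end{algorithm}

\begin{proposition}[{cf.\ \cite[Theorem~3.1]{Source}}]\label{prop:upper}
If \eqref{eq:RB} holds and $L_0\le2L$, then Algorithm~\ref{alg} finds a $2\delta$-certificate within $\lceil2LR^2/\delta\rceil$ calls.
\end{proposition}

\begin{proof}
The optimality condition in step 2 and the test in step 3 give
\begin{equation}\label{eq:step}
\ell_k(u)\le L_{k+1}\bigl(V(u,x_k)-V(u,x_{k+1})\bigr)+\delta\qquad\forall u\in Q.
\end{equation}
Multiply by $\lambda_k$ and sum, dropping $-V(u,x_{k+1})$ at the last step. The result is at most $\delta V(u,x_0)/R^2+\delta\le2\delta$. No doubling occurs when $L_{k+1}\ge L$. Hence $L_{k+1}\le2L$ for all $k$, which gives the bound on the number of calls.
\end{proof}

The first main theorem says that no incremental method improves on this bound when the prox-function is chosen in the best way.

\begin{theorem}\label{thm:inc}
Let the field be $(K,r)$-regular and $0<\eps\le r/3$. Then
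\[
\Lambda(7K\eps)\le24K\eps\,\Ninc(\eps).
\]
Consequently, if some incremental method always finds an $\eps$-certificate within $N$ calls, then there is a prox-function with which Algorithm~\ref{alg} always finds a $14K\eps$-certificate within $7N$ calls.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

Together with Proposition~\ref{prop:upper}, this gives the two-sided estimate
\[
\frac{\Lambda(7K\eps)}{24K\eps}\le\Ninc(\eps)\le\frac{4\Lambda(\eps/2)}{\eps}+1.
\]
It holds at each accuracy separately, and its constants involve neither the dimension nor $D$.

\begin{remark}
Some regularity is needed. On $[-1,1]^n$ take $\|v\|_x=|x_1|\,\|v\|_\infty$. One call at the origin gives a certificate. However, $\Lambda(1/2)\ge(n-1)/2$, as one sees from Theorem~\ref{thm:formula} below by keeping $x_1=1$ and moving the other coordinates from $0$ to $\pm1$ one after another.
\end{remark}

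\section{Converse Theorem for Arbitrary Deterministic Methods}\label{sec:all}

We now remove the restriction on how the weights are chosen.

\begin{theorem}\label{thm:all}
Let the field be $(K,r)$-regular, $0<\eps\le\min\{D,r/2\}$ and $N=\Nall(\eps)$. Then
\[
\Lambda(5K\eps)\le\frac{K\eps}{2}\left(\frac{3D}{\eps}\right)^{N}.
\]
Consequently, there is a prox-function with which Algorithm~\ref{alg} always finds a $10K\eps$-certificate within $(3D/\eps)^N$ calls.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

\begin{corollary}\label{cor:equiv}
Consider a family of $(K,r)$-regular fields in spaces of arbitrary dimensions, with the same $K$ and $r$ and with $D$ bounded. The following are equivalent.
\begin{enumerate}
\item For each $\eps>0$, the number $\Nall(\eps)$ is bounded over the family.
\item For each $\eps>0$, the number $\Ninc(\eps)$ is bounded over the family.
\item For each $\delta>0$, every field satisfies \eqref{eq:RB} for some prox-function, with $LR^2$ bounded over the family.
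\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:upper} gives (3)$\Rightarrow$(2), and (2)$\Rightarrow$(1) is trivial. For (1)$\Rightarrow$(3), note that $\Lambda$ is nonincreasing and that $\Lambda(\delta)=0$ if $D\le\delta$. If $D>\delta$, apply Theorem~\ref{thm:all} with $\eps=\min\{\delta/(5K),r/2\}$.
\end{proof}

For a constant norm, Corollary~\ref{cor:equiv} is close to Enflo's renorming theorem \cite{Enflo} and to Lancien's proof of it by repeated slicing \cite{Lancien}. One can view Theorem~\ref{thm:all} as a version of these results for norms that depend on the point.

\begin{remark}
Theorem~\ref{thm:all} also covers methods that work with one fixed operator and output no certificate. Consider all single-valued operators with $g(x)\in G(x)$, not necessarily monotone, for which the Minty variational inequality
\[
\langle g(x),x_*-x\rangle\le0\qquad\forall x\in Q
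\]
has a solution. Suppose that a deterministic method guarantees
\[
\min_{k<N}\langle g(x_k),x_k-x_*\rangle\le\eps
\]
for each such operator and each solution $x_*$. Then $\Nall(\eps)\le N$.

Indeed, run the method against our oracle, reusing the old answer if a point is repeated. Extend the answers by zero to an operator on $Q$. A point violating \eqref{eq:empty} would be a Minty solution for this operator at which the guarantee fails.
\end{remark}

\section{The Best Prox-Function and the Minimax Regret}\label{sec:best}

In this section a \emph{martingale} is a $Q$-valued martingale $X_0,\dots,X_T$ on a finite probability space, with $X_0$ deterministic and $T$ arbitrary. The following formula is obtained by the extremal function method of Pisier and Burkholder \cite{Pisier,Burkholder}; see \cite{FRS} for its use in online learning.

\begin{theorem}\label{thm:formula}
For every field and every $\delta>0$,
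\begin{equation}\label{eq:formula}
\Lambda(\delta)=\sup\ \EE\sum_{t=0}^{T-1}\bigl(\|X_{t+1}-X_t\|_{X_t}-\delta\bigr)_+,
\end{equation}
where the supremum is over all martingales. In particular, $\Lambda$ is convex and continuous on $(0,\infty)$.
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

Thus a single martingale gives a lower bound for all prox-functions at once. It also gives a lower bound for randomized methods. Define the minimax regret by
\[
\Reg_N=\inf\sup\ \EE\sum_{k=0}^{N-1}\ell_k(u).
\]
The infimum is over randomized methods. The supremum is over oracles, whose answers may depend on the current and earlier queries, and over points $u\in Q$ fixed in advance.

\begin{theorem}\label{thm:regret}
Let the field be $(K,r)$-regular and $0<\delta\le2Kr$. Then for every $N\ge1$,
\[
\frac1{3K}\min\{\Lambda(\delta),N\delta\}\le\Reg_N\le\Lambda(\delta)+N\delta.
\]
In particular, if the root $\delta_N$ of the equation $\Lambda(\delta)=N\delta$ is at most $2Kr$, then
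\[
\frac{N\delta_N}{3K}\le\Reg_N\le2N\delta_N.
\]
\end{theorem}

\begin{proof}
See Appendix E.
\end{proof}

Next we ask whether the rate $O(\eps^{-2})$ forces the square-root condition \eqref{eq:sqrt}, with one prox-function for all accuracies.

\begin{theorem}\label{thm:sqrt}
Let $A\ge1$, and suppose that $\sigma(x,y)\le A\sigma(y,x)$ for all $x,y\in Q$. Then
\[
2\sup_{\delta>0}\delta\Lambda(\delta)\le\Gamma^2\le2A^2\liminf_{\delta\to0}\delta\Lambda(\delta).
\]
If the field is also $(K,r)$-regular, then
\[
\Gamma^2\le336A^2K^2\liminf_{\eps\to0}\eps^2\Ninc(\eps).
\]
\end{theorem}

\begin{proof}
See Appendix F.
\end{proof}

For a $(K,\infty)$-regular field one can take $A=K$, by setting $y=w$ in \eqref{eq:reg}. For such fields, an incremental method of complexity $O(1+C^2/\eps^2)$ exists if and only if \eqref{eq:sqrt} holds with $MR=O(C)$. The implied constants depend only on $K$.

Formula \eqref{eq:formula} can be evaluated for a large family of geometries.

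\begin{theorem}\label{thm:sc}
Let $d$ be a standard self-concordant function whose open domain contains $Q$. Put $\|v\|_x=\langle\nabla^2d(x)v,v\rangle^{1/2}$ and $R_d^2=\min_{x\in Q}\max_{u\in Q}V(u,x)$. Then
\[
\frac{R_d^2}{9\delta}-\delta\le\Lambda(\delta)\le\Bigl(1+\frac1{2\delta}\Bigr)R_d^2\qquad\text{for }0<\delta\le\frac16.
\]
Hence $\Ninc(\eps)=\Theta(R_d^2/\eps^2)$ for $\eps\le\min\{1,R_d\}/84$, with absolute constants.
\end{theorem}

\begin{proof}
See Appendix F.
\end{proof}

So the estimate $R^2/\eps^2$ is optimal among incremental methods for each self-concordant prox-function and each feasible set separately.

\begin{remark}
The dependence on $A$ in Theorem~\ref{thm:sqrt} cannot be removed. Let $Q=[a,1]$ with $0<a\le1/4$, and let $\|v\|_x=|v|/x$. The function $d(x)=-\ln x$ gives $\delta\Lambda(\delta)\le\ln(1/a)$ for $\delta\le1/6$.

Now consider the martingale that moves from $2a$ to $a$ or to $1$ in one step. It reaches $1$ with probability at least $a$, and $\sigma(2a,1)\ge1/(4a)$. Therefore \eqref{eq:sqrt} requires $M^2R^2\ge1/(32a)$ for every prox-function. The inexact inequality \eqref{eq:intro} can thus be exponentially better than \eqref{eq:sqrt}, and Theorem~\ref{thm:inc} would be false for the latter.
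\end{remark}

\section{An Exponential Gap Between Cutting Planes and All Prox-Functions}\label{sec:gap}

Bisection on an interval is exponentially faster than Mirror Descent as $\eps\to0$. That example still allows $\Lambda$ to be bounded by a polynomial in $\Nall(\eps)$, $K$ and $D/\eps$. We show that no such bound holds.

Fix an integer $h\ge1$. Call the words of length less than $h$ in the alphabet $\{-,0,+\}$ \emph{nodes}. Let $Q$ be the cube with one coordinate $x_a\in[-1,1]$ for each node $a$. Put
\[
b_-(t)=(-2t-1)_+,\qquad b_0(t)=(1-2|t|)_+,\qquad b_+(t)=(2t-1)_+,
\]
and define
\begin{equation}\label{eq:tree}
\kappa_\varnothing(x)=1,\qquad\kappa_{ai}(x)=\kappa_a(x)\,b_i(x_a),\qquad\|v\|_x=\max_a\kappa_a(x)|v_a|.
\end{equation}
The value of $x_a$ decides which subtree of $a$ the oracle may use. When $x_a=\pm1/2$, it may use none.

\begin{theorem}\label{thm:gap}
The field \eqref{eq:tree} is $(4h,\infty)$-regular and has $D=2$. For $0<\eps\le1$,
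\[
\Nall(\eps)\le6h^2\ln\frac4\eps,
\]
whereas
\[
\Lambda\Bigl(\frac12\Bigr)\ge\frac{2^h-1}{2},\qquad
\Ninc\Bigl(\frac1{56h}\Bigr)\ge\frac{2^h-1}{4}.
\]
\end{theorem}

\begin{proof}
See Appendix G.
\end{proof}

\section*{Conclusions}

For regular classes of pointwise bounded operators, the inequality \eqref{eq:intro} characterizes dimension-independent certificate complexity. For incremental methods and for regret minimization it gives the right bound up to constant factors. For unrestricted methods it can be exponentially pessimistic.

Two questions remain open. First, Theorems~\ref{thm:all} and \ref{thm:gap} leave a gap between $N$ and $\sqrt N$ in the exponent, up to logarithmic factors. Second, we do not know for which fields Corollary~\ref{cor:equiv} remains true when all answers must come from one convex function or one monotone operator.

\section*{Appendix A. The proofs of Lemmas \ref{lem:smooth} and \ref{lem:env}}

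\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\xi$ be a random vector with a smooth density compactly supported in $\operatorname{int}Q$. For $0<s<1$ put
\[
x^\xi=(1-s)x+s\xi,\qquad d_s(x)=\EE\,d_0(x^\xi).
\]
For $x$ in a neighborhood of $Q$, the point $x^\xi$ stays in a compact subset of $\operatorname{int}Q$, on which $d_0$ is Lipschitz continuous. It is almost surely a smooth point. So $d_s$ is a prox-function, $0\le d_s\le B$, and $\nabla d_s(x)=(1-s)\EE\nabla d_0(x^\xi)$. Its divergence is
\[
V_s(y,x)=\EE\,V_0(y^\xi,x^\xi).
\]

1) We have $V_s(y,x)\ge\EE\,\sigma(x^\xi,y^\xi)-\delta$. Since $\sigma$ is uniformly continuous on $Q\times Q$, for small $s$ this is at least $\sigma(x,y)-\delta'$ for all $x,y$. Taking $L=1$ and a minimizer of $d_s$ as $x_0$, we obtain $\Lambda(\delta')\le B$.

2) By continuity and homogeneity, there are numbers $\eta_s\to0$ such that $\|v\|_x^2\le\|v\|_{x^\xi}^2+\eta_s|v|^2$ for all $x,\xi\in Q$ and $v\in E$. Also $V_s(y,x)\ge(1-s)^2\,\EE\|y-x\|_{x^\xi}^2$. Hence the divergence of
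\[
d(x)=(1-s)^{-2}d_s(x)+\eta_s|x|^2
\]
is at least $\sigma(x,y)^2$. This is \eqref{eq:sqrt} with $M^2=1/2$. Since $\max_Qd-\min_Qd\le B+o(1)$ as $s\to0$, we obtain $\Gamma^2\le B/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
A convex combination of \eqref{eq:ext} and the inequality $\theta\le d_0$ shows that \eqref{eq:ext} holds with $\lambda=\mu$. Maximizing over $g\in G(w)$ gives
\begin{equation}\label{eq:ext2}
\theta(y)+\mu\bigl(\sigma(w,y)-\delta\bigr)\le d_0(y)\qquad\forall y\in Q.\tag{A.1}
\end{equation}

Let $z$ be a smooth point of $d_0$. Choose $\theta_j\in\Theta$ with $\theta_j(z)\ge d_0(z)-\eta$ and $\theta_j(z)\to d_0(z)$, and let $w_j$ be the corresponding points. Since $\theta_j\le d_0$ and $z$ is interior, the slopes of the $\theta_j$ are bounded. Each of their limit points is a subgradient of $d_0$ at $z$, so the slopes converge to $\nabla d_0(z)$.

Along a subsequence, $w_j\to w\in Q$. Passing to the limit in \eqref{eq:ext2}, we get
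\[
\sigma(w,y)\le\mu^{-1}V_0(y,z)+\delta\qquad\forall y\in Q.
\]
The choice $y=z$ gives $\sigma(w,z)\le\delta\le r$. By regularity,
\[
\sigma(z,y)\le K\mu^{-1}V_0(y,z)+2K\delta\qquad\forall y\in Q.
\]
It remains to apply Lemma~\ref{lem:smooth} to $K\mu^{-1}d_0$.
\end{proof}

\section*{Appendix B. The proof of Theorem \ref{thm:inc}}

\begin{proof}
Fix an incremental method that always finds an $\eps$-certificate within $N=\Ninc(\eps)$ calls. A \emph{run} is a possible sequence of its first $k$ queries, answers and weights, where $0\le k\le N$. A run is \emph{finished} if the method stops after it. To each run we attach the affine function
\[
\theta(u)=\sum_{j<k}\lambda_j\bigl(\ell_j(u)-3\eps\bigr)+\frac{k\eps}{N}.
\]
Let $\Theta$ be the family of these functions and $d_0$ its envelope.

1) The oracle can complete any run by answering $0$ at all remaining calls. The result must be an $\eps$-certificate, so $\sum_{j<k}\lambda_j\ell_j\le\eps$ on $Q$ for every run. The empty run has $\theta=0$. Therefore $0\le d_0\le2\eps$. For a finished run the weights sum to one, and so
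\[
\theta\le\eps-3\eps+\eps=-\eps\quad\text{on }Q.
\]

2) Put $\eta=\eps/(2N)$, and suppose that $\theta(z)\ge d_0(z)-\eta$. Then $\theta(z)>-\eps$, so the run is not finished. Let $w$ be its next query. For $g\in G(w)$, let $\lambda(g)\ge0$ be the weight that the method gives to this answer. The extended run also contributes to $\Theta$, which means that
\begin{equation}\label{eq:B}
\theta(y)+\lambda(g)\bigl(\langle g,w-y\rangle-3\eps\bigr)+\frac\eps N\le d_0(y)\qquad\forall y\in Q.\tag{B.1}
\end{equation}

3) At $y=z$, inequality \eqref{eq:B} gives
\[
\lambda(g)\bigl(3\eps-\langle g,w-z\rangle\bigr)\ge\frac{\eps}{2N}.
\]
In particular, $\langle g,w-z\rangle<3\eps$ for every $g\in G(w)$. Since $G(w)=-G(w)$, we also have $\langle g,w-z\rangle>-3\eps$. Hence $\lambda(g)\ge1/(12N)$.

So Lemma~\ref{lem:env} applies with $\delta=3\eps$, $\mu=1/(12N)$ and $B=2\eps$. It gives $\Lambda(7K\eps)\le24K\eps N$. For the last statement, choose a prox-function satisfying \eqref{eq:RB} with $\delta=7K\eps$ and $LR^2\le\frac{49}{2}K\eps N$, and apply Proposition~\ref{prop:upper}.
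\end{proof}

\section*{Appendix C. The proof of Theorem \ref{thm:all}}

\begin{proof}
Fix a deterministic method that always finds an $\eps$-certificate within $N$ calls. A run now consists of queries and answers only, so we supply the weights ourselves. Put $q=\eps/(3D)\le1/3$. To each run of length $k\le N$ attach
\[
\theta(u)=\sum_{j<k}q^j\bigl(\ell_j(u)-2\eps\bigr).
\]
The envelope of these functions satisfies $0\le d_0\le D/(1-q)\le3D/2$.

Suppose that $\ell_j(z)\le\eps$ for some $j<k$. Then
\[
\sum_{i=j}^{k-1}q^i\bigl(\ell_i(z)-2\eps\bigr)\le-\eps q^j+\frac{Dq^{j+1}}{1-q}\le-\frac{\eps q^j}{2}.
\]
Comparing the run with its initial part of length $j$, we find that
\[
\theta(z)\le d_0(z)-\frac{\eps q^{N-1}}{2}.
\]

Now put $\eta=\eps q^N/2$, and let $\theta(z)\ge d_0(z)-\eta$. By the preceding paragraph, $\ell_j(z)>\eps$ for all $j<k$. So the run admits no $\eps$-certificate. Hence $k\le N-1$, and the method makes a next query $w$. Each answer $g\in G(w)$ gives a longer run, and therefore
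\[
\theta(y)+q^k\bigl(\langle g,w-y\rangle-2\eps\bigr)\le d_0(y)\qquad\forall y\in Q.
\]

Lemma~\ref{lem:env} applies with $\delta=2\eps$, $\mu=q^{N-1}$ and $B=3D/2$. It gives
\[
\Lambda(5K\eps)\le\frac{3KD}{2q^{N-1}}=\frac{K\eps}{2q^N}.
\]
Choose a prox-function satisfying \eqref{eq:RB} with $\delta=5K\eps$ and $LR^2\le K\eps q^{-N}$. By Proposition~\ref{prop:upper}, Algorithm~\ref{alg} then makes at most $\lceil\frac25q^{-N}\rceil\le q^{-N}$ calls.
\end{proof}

\section*{Appendix D. The proof of Theorem \ref{thm:formula}}

\begin{proof}
Denote the right-hand side of \eqref{eq:formula} by $\Lambda^*(\delta)$.

1) For any prox-function and any martingale, the linear terms of the divergences have mean zero. Thus
\begin{equation}\label{eq:tel}
\EE\sum_{t<T}V(X_{t+1},X_t)=\EE\,d(X_T)-d(X_0)=\EE\,V(X_T,x_0)-V(X_0,x_0)\le R^2.\tag{D.1}
\end{equation}
Since \eqref{eq:RB} implies $(\sigma(x,y)-\delta)_+\le LV(y,x)$, we get $\Lambda^*(\delta)\le\Lambda(\delta)<\infty$. As a finite supremum of convex functions of $\delta$, the function $\Lambda^*$ is convex and continuous on $(0,\infty)$.

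2) We prove a statement about a general cost, which is also used in Appendix F. Let $c\ge0$ be a function on $Q\times Q$ with $c(x,x)=0$. Put
\[
W(x)=\sup\ \EE\sum_{t<T}c(X_t,X_{t+1}),
\]
where the supremum is over martingales with $X_0=x$. Suppose that $W\le B$. We claim that $d_0=B-W$ is convex, takes values in $[0,B]$, and satisfies
\begin{equation}\label{eq:bell}
c(z,y)\le V_0(y,z)\tag{D.2}
\end{equation}
for all $y\in Q$ and all smooth points $z$.

Let $z=(1-p)z'+py$ with $z',y\in Q$ and $0<p<1$. A martingale can move from $z$ to $z'$ or $y$, with probabilities $1-p$ and $p$, and then continue almost optimally. Therefore
\[
d_0(z)+p\,c(z,y)\le(1-p)d_0(z')+p\,d_0(y).
\]
This proves convexity. If $z$ is a smooth point, take $z'=z-\frac p{1-p}(y-z)$, which lies in $Q$ for small $p$. Subtracting $d_0(z)$, dividing by $p$ and letting $p\to0$ gives \eqref{eq:bell}.

3) Let $0<\delta_0<\delta$. Apply part 2) with $c=(\sigma-\delta_0)_+$ and $B=\Lambda^*(\delta_0)$. Lemma~\ref{lem:smooth} gives $\Lambda(\delta)\le\Lambda^*(\delta_0)$. Letting $\delta_0\to\delta$ completes the proof.
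\end{proof}

\section*{Appendix E. The proof of Theorem \ref{thm:regret}}

\begin{proof}
The upper bound follows by summing \eqref{eq:step} with the constant choice $L_{k+1}=L$. For the lower bound the oracle reveals a martingale gradually, as the informed player does in a repeated game with incomplete information \cite{AM}.

1) Put $\gamma=\delta/(2K)\le r$ and fix $\eta>0$. By Theorem~\ref{thm:formula}, there is a martingale for which the costs $c_t=(\sigma(X_t,X_{t+1})-\delta)_+$ satisfy
\[
\EE\sum_{t<T}c_t\ge\Lambda(\delta)-\eta.
\]
Draw its trajectory independently of the method, and let $u=X_T$.

Set $\tau_{-1}=0$. Given the query $x_k$, let $\tau_k$ be the first $t\ge\tau_{k-1}$ with $\sigma(x_k,X_t)>\gamma$, or $T$ if there is none. The oracle returns a vector $g_k\in G(x_k)$, depending only on $x_k$ and $X_{\tau_k}$, such that
\[
\ell_k(X_{\tau_k})=\sigma(x_k,X_{\tau_k})=:s_k.
\]

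Fix the random choices of the method. Then $\tau_k$ is a stopping time, and $x_k$ and $g_k$ are determined at time $\tau_k$. By optional stopping, $\EE\,\ell_k(u)=\EE\,s_k$. So the expected regret is $S=\EE\sum_{k<N}s_k$.

2) Let $\tau_{k-1}\le t<\tau_k$. Then $\sigma(x_k,X_t)\le\gamma$, and regularity gives
\[
\sigma(X_t,X_{t+1})\le K\bigl(\gamma+\sigma(x_k,X_{t+1})\bigr).
\]
Hence $c_t=0$ if $t+1<\tau_k$, and $c_t\le Ks_k$ if $t+1=\tau_k$. With $\tau=\tau_{N-1}$, we obtain
\[
\sum_{t<\tau}c_t\le K\sum_{k<N}s_k.
\]

3) Let $p$ be the probability that $\tau<T$. Applying \eqref{eq:formula} conditionally at time $\tau$ gives $\EE\sum_{t\ge\tau}c_t\le p\Lambda(\delta)$. Therefore
\[
KS\ge(1-p)\Lambda(\delta)-\eta.
\]
On the event $\tau<T$ every $s_k$ exceeds $\gamma$, so $2KS\ge pN\delta$. Adding the two inequalities, we get
\[
3KS\ge\min\{\Lambda(\delta),N\delta\}-\eta.
\]
This remains true after averaging over the random choices of the method. Some trajectory gives at least the average regret, and it defines a fixed point $u$ and an oracle. Finally, let $\eta\to0$.
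\end{proof}

\section*{Appendix F. The proofs of Theorems \ref{thm:sqrt} and \ref{thm:sc}}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
The first inequality follows from $M\sqrt{2V}\le M^2V/(2\delta)+\delta$.

For the second, let $d$ satisfy \eqref{eq:RB}, scaled so that $L=1$. Fix $x,y\in Q$ and an integer $k\ge1$. Put
\[
s=\sigma(x,y),\qquad v=\frac{y-x}{k},\qquad z_j=x+jv,\qquad\beta=\frac{s}{Ak}-\delta.
\]
The inequality $\sigma(x,z_j)\le A\sigma(z_j,x)$ gives $\|v\|_{z_j}\ge s/(Ak)$ for $1\le j\le k$, and the same bound is obvious for $j=0$.

The sequence $\varphi_j=V(z_j,x)$ therefore satisfies $\varphi_0=0$, $\varphi_1\ge\beta$ and
\[
\varphi_{j+1}-2\varphi_j+\varphi_{j-1}=V(z_{j+1},z_j)+V(z_{j-1},z_j)\ge2\beta\qquad(1\le j<k).
\]
Hence $V(y,x)\ge k^2\beta=ks/A-k^2\delta$. The last bound is also true for $k=0$. Taking for $k$ an integer nearest to $s/(2A\delta)$, we get
\[
V(y,x)\ge\frac{\sigma(x,y)^2}{4A^2\delta}-\frac\delta4.
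\]

Use \eqref{eq:tel} and take the infimum over prox-functions. For every martingale this gives
\[
\EE\sum_{t<T}\sigma(X_t,X_{t+1})^2\le4A^2\delta\Lambda(\delta)+TA^2\delta^2.
\]
Letting $\delta\to0$, we see that the left-hand side is at most
\[
B=4A^2\liminf_{\delta\to0}\delta\Lambda(\delta).
\]
Now \eqref{eq:bell} with $c=\sigma^2$ and the second part of Lemma~\ref{lem:smooth} give $\Gamma^2\le B/2$.

Finally, for $\delta=7K\eps$, Theorem~\ref{thm:inc} gives $\delta\Lambda(\delta)\le168K^2\eps^2\Ninc(\eps)$. This proves the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
We use the standard bounds from \cite[Sect.~5.1]{Nesterov}. With $t=\sigma(x,y)$, one has $V(y,x)\ge t-\ln(1+t)$. If $t<1$, then also
\[
V(y,x)\le-t-\ln(1-t)\le\frac{t^2}{2(1-t)}.
\]

1) For $L>1$,
\[
\max_{t\ge0}\bigl\{t-L(t-\ln(1+t))\bigr\}=-1-L\ln\Bigl(1-\frac1L\Bigr)\le\frac1{2(L-1)}.
\]
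So \eqref{eq:RB} holds with $L=1+1/(2\delta)$, which gives the upper bound.

2) Let $Y$ maximize $J=\EE\,d(Y)-d(\EE Y)$ over finitely supported random vectors in $Q$. The maximum exists by Carath\'eodory's theorem and compactness. Mixing the law of $Y$ with a small mass at $u\in Q$ and differentiating gives $V(u,\EE Y)\le J$. Hence $R_d^2\le J$.

Let $Z_1,Z_2,\dots$ be conditionally independent given $Y$. Each equals $Y$ with probability $p>0$ and is otherwise uniform on the support of $Y$. Put $X_t=\EE[Y\mid Z_1,\dots,Z_t]$. One observation changes the posterior probabilities by a factor $1+O(p)$. So for small $p$, every increment of $X$ has length at most $\delta$ in every seminorm of the field.

By the law of large numbers the observations determine $Y$, so $X_t\to Y$ almost surely. Given $\eta>0$, choose $T$ with $\EE\,d(X_T)-d(X_0)\ge R_d^2-\eta$.

3) Sample this martingale at time $0$, then each time that $\sigma$ from the previously sampled point first reaches $2\delta$, and finally at time $T$. The sampled sequence is a martingale. Each of its steps has $\sigma\le3\delta\le1/2$, and hence $V\le9\delta^2$.

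Let $\nu$ be the number of steps with $\sigma\ge2\delta$. There is at most one other step. By the first equality in \eqref{eq:tel},
\[
R_d^2-\eta\le9\delta^2(\EE\nu+1).
\]
By Theorem~\ref{thm:formula}, $\Lambda(\delta)\ge\delta\,\EE\nu$. Letting $\eta\to0$ gives the lower bound.

The estimate for $\Ninc$ follows from Proposition~\ref{prop:upper} and from Theorem~\ref{thm:inc} with $K=2$ and $r=1/2$.
\end{proof}

\section*{Appendix G. The proof of Theorem \ref{thm:gap}}

\begin{proof}
1) \emph{Regularity.} We have $0\le\kappa_a\le1$ and $\kappa_\varnothing=1$, so $D=2$. Let $s=\sigma(w,z)$. Each $b_i$ is $2$-Lipschitz with values in $[0,1]$, and hence
\[
|\kappa_{ai}(z)-\kappa_{ai}(w)|\le|\kappa_a(z)-\kappa_a(w)|+2\kappa_a(w)|z_a-w_a|\le|\kappa_a(z)-\kappa_a(w)|+2s.
\]
By induction, $\kappa_a(z)\le\kappa_a(w)+2(h-1)s$ for all nodes. Since $|y_a-z_a|\le2$,
\[
\sigma(z,y)\le\|y-z\|_w+4(h-1)s\le\sigma(w,y)+(4h-3)s.
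\]

2) \emph{The lower bounds.} Define the procedure $\mathrm{Visit}(a)$ by three steps:
\begin{itemize}
\item call $\mathrm{Visit}(a0)$;
\item move the coordinate $x_a$ from $0$ to $1$ or $-1$ with equal probabilities;
\item call $\mathrm{Visit}(a+)$ or $\mathrm{Visit}(a-)$, according to the sign chosen.
\end{itemize}
The two recursive calls are omitted when $a$ has length $h-1$.

Start at the origin and call $\mathrm{Visit}(\varnothing)$. Each coordinate is moved at most once, so this defines a martingale. It has $2^h-1$ steps, and $\kappa_a=1$ when $x_a$ is moved. Thus every step has $\sigma=1$, and Theorem~\ref{thm:formula} gives $\Lambda(1/2)\ge(2^h-1)/2$. Theorem~\ref{thm:inc} with $K=4h$ and $\eps=1/(56h)$ then gives
\[
\Ninc(\eps)\ge\frac7{24}(2^h-1)\ge\frac{2^h-1}{4}.
\]

3) \emph{Clearing a box.} Let $C\subset Q$ be a box of dimension $m\le h$. To \emph{clear} $C$ means to make calls at points of $C$ until no $u\in C$ has $\ell_k(u)>\eps$ for all of these calls. We claim that $3h\ln(4/\eps)$ calls suffice.

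If $m=0$, one call is enough. Otherwise put $C_0=C$, query the center of gravity of $C_k$, and set $C_{k+1}=C_k\cap\{\ell_k\ge0\}$. Suppose that some $u\in C$ still has $\ell_j(u)>\eps$ for all $j<k$. Then each $\ell_j$ is nonconstant on $C$. By Gr\"unbaum's inequality \cite{Grunbaum}, a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Since $|\ell_j|\le2$, the set $C_k$ contains $u+\frac\eps4(C-u)$. Therefore
\[
(\eps/4)^m\le(1-1/e)^k.
\]
So the number of calls is at most $1+2.2\,h\ln(4/\eps)\le3h\ln(4/\eps)$.

4) \emph{The method.} Let $P$ be the convex set of points $u\in Q$ with $\ell_k(u)>\eps$ for all calls made so far. By \eqref{eq:empty}, the method can stop as soon as $P$ is empty. Put
\[
I_-=[-1,-\tfrac12],\qquad I_0=[-\tfrac12,\tfrac12],\qquad I_+=[\tfrac12,1].
\]
The function $b_j$ vanishes on $I_i$ when $j\ne i$.

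The method descends the tree from the root. At a node $a$ it maintains the following invariant: for each prefix $a'i$ of $a$, every $u\in P$ has $u_{a'}\in I_i$. At the root this is vacuous.

Suppose first that $a$ has length less than $h-1$. For $c\in\{-\frac12,\frac12\}$, let $C^c$ be the box in which $x_{a'}\in I_i$ for each prefix $a'i$ of $a$, $x_a=c$, and all other coordinates are zero. The method clears both boxes.

On $C^c$, the weight $\kappa$ vanishes at every node other than $a$ and its ancestors. So the functions $\ell_k$ obtained on $C^c$ depend only on these coordinates. If afterwards some $u\in P$ had $u_a=c$, then setting its other coordinates to zero would give a point of $C^c$ at which all these functions exceed $\eps$. This is impossible, because $C^c$ has been cleared.

The convex set $\{u_a:u\in P\}$ therefore avoids $\pm\frac12$, and so it lies in one interval $I_i$. The method moves to the node $ai$, and the invariant is preserved.

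When $a$ has length $h-1$, the method clears the analogous box with $x_a$ ranging over $[-1,1]$. The same argument shows that $P$ becomes empty. In total at most $2h-1$ boxes of dimension at most $h$ are cleared, so $\Nall(\eps)\le6h^2\ln(4/\eps)$.
\end{proof}

\end{document}
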